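# A SHORT PROOF OF THE CORRECTED SE-IU GUARANTEE FOR RANKING AND SELECTION UNDER INPUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SE-IU procedure of Wu and Zhou selects the best simulated design while the input model is being learned from sequential data. Its main theorem bounds the probability of false selection and the expected running time. For sub-Gaussian data and outputs with locally Lipschitz means, we derive both guarantees from one estimate: the expected number of stages at which a confidence interval misses. The published statement is false if read literally, so we prove it with corrections whose need is shown by counterexamples. The intervals must use sub-Gaussian parameters rather than standard deviations. For the selection guarantee, the procedure's constants must hold on a ball larger by the factor $\eta^{-1/2}$, where $\eta$ is the fraction of outputs discarded, and no smaller factor suffices. The published running time bound is recovered with its original constants for all $\eta\le1/2$, and for larger $\eta$ when the warm-up has at least $5/(1-\eta)$ stages.

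## 1 INTRODUCTION

A simulation driven by a fitted input model makes two errors. Input uncertainty (IU) comes from fitting the model to finitely many observations, and stochastic uncertainty (SU) comes from running finitely many replications. A fixed confidence Ranking and Selection (R&S) procedure has to control both in order to reach a target probability of correct selection (PCS).

Wu and Zhou (2019a) treat the case of sequentially arriving data. They combine a moving average estimator with the Sequential Elimination method of Even-Dar et al. (2006), and their Theorem 2 states a PCS guarantee and a running time bound for the resulting procedure, SE-IU. Wu and Zhou (2019b) add pairwise comparisons, and Wu et al. (2024) allow batches of varying size. The argument laid out by Wu and Zhou first restricts attention to an event on which the parameter estimates stay in a ball forever. It then derives a concentration bound for each design on that event, and combines these by union bounds. The expected running time needs a further argument, since that event may fail.

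In this paper, we count the stages at which some confidence interval misses. If there are $N$ of them, then a false selection requires $N\ge1$, and the misses delay termination by at most $N$ stages beyond a deterministic time. Both guarantees therefore follow from a bound on $\mathbb E[N]$, which takes one standard maximal inequality. The proof needs no event covering the whole run, no union bound over the averaging window, and no tail sums for individual elimination times. This comparison is with the main texts of Wu and Zhou (2019a, 2019b); we have not compared line by line with the technical appendices of the longer versions.

The theorem cannot be proved exactly as printed. We make three corrections, each justified in Section 4.

- *Radius.* For the PCS guarantee, the constants must be valid up to radius $u^*/\sqrt\eta$, rather than the procedure's radius $u^*$. This changes nothing if global constants are used.
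- *Scale of the outputs.* The constant $\bar\sigma_i$ must be a sub-Gaussian parameter. This changes nothing for normal outputs.
- *Rounding.* The interval widths need not decrease at every stage, and the printed running time bound fails for $\eta$ near 1. We prove a bound for every $\eta\in(0,1)$, and deduce the printed one under a condition that always holds when $\eta\le1/2$.

We also give a short proof of the asymptotic normality of the estimator, under a regularity condition on the outputs.

The ingredients are known. The elimination logic is due to Even-Dar et al. (2006), and the split of the error into IU and SU follows Wu and Zhou (2019a). Lemma 1 is a standard consequence of the inequality of Ville (1939); see Howard et al. (2020), and Li et al. (2025) for a use of its Gaussian version in R&S. Bounding an expected stopping time by a deterministic time plus a sum of failure probabilities is common in best arm identification (Garivier and Kaufmann 2016, Degenne et al. 2019).

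## 2 PROBLEM FORMULATION

### 2.1 Basic Notations

There are $K\ge2$ designs and a family of input distributions $\{P_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ with true parameter $\theta^c$. When $\xi\sim P_\theta$, the output $h_i(\xi)$ of design $i$ has mean $H_i(\theta)$ and variance $\sigma_i^2(\theta)$. The best design $b$ is the unique maximizer of $H_i(\theta^c)$, and $\delta_{bi}:=H_b(\theta^c)-H_i(\theta^c)$. We call a centered variable $X$ *$\sigma$-sub-Gaussian* if $\mathbb E[e^{sX}]\le e^{\sigma^2s^2/2}$ for every real $s$.

### 2.2 Fixed Confidence R&S with Sequential Data

Stage $k$ supplies one observation $D_k$ and one output $h_i(\xi_{ik})$ for each design. We regard these as defined for all $k$, even after the procedure stops. The sampling model is that of Wu and Zhou (2019a).

**Assumption 1.** The $D_k$ are i.i.d. with mean $\theta^c$, and $\hat\theta_k:=(D_1+\dots+D_k)/k\in\Theta$. For each $i$, conditionally on the data sequence, the $\xi_{ik}$, $k\ge1$, are independent with laws $P_{\hat\theta_k}$.

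No independence across designs is required. We write $Y_{ik}:=h_i(\xi_{ik})-H_i(\hat\theta_k)$ for the simulation noise.

## 3 PROCEDURE ANALYSIS

### 3.1 Moving Average Estimator

At stage $n$, the averaging window starts at $a_n:=\lfloor\eta n\rfloor+1$ and has length $m_n:=n-\lfloor\eta n\rfloor$. The estimator $\hat H_{i,n}:=m_n^{-1}\sum_{k=a_n}^nh_i(\xi_{ik})$ satisfies

$$
\hat H_{i,n}-H_i(\theta^c)=\frac1{m_n}\sum_{k=a_n}^n\big[H_i(\hat\theta_k)-H_i(\theta^c)\big]+\frac1{m_n}\sum_{k=a_n}^nY_{ik}.\tag{1}
$$

We call these the IU term and the SU term. The following limit theorem is not used in Section 3.2. Compared with Theorem 1 of Wu and Zhou (2019a), it requires one derivative instead of two, but adds a condition on the outputs. Some such condition is unavoidable (Example 4).

**Theorem 1** Let Assumption 1 hold, let $\Sigma_G:=\mathrm{Cov}[D_1]$ exist, and let $H_i$ be differentiable at $\theta^c$. Suppose that $\sigma_i^2$ is continuous at $\theta^c$, and that the variables $(h_i(\xi)-H_i(\theta))^2$, $\xi\sim P_\theta$, are uniformly integrable for $\theta$ near $\theta^c$. Put $V:=\nabla H_i(\theta^c)^\top\Sigma_G\nabla H_i(\theta^c)$. Then for $\eta\in[0,1)$, with $0\ln0:=0$,

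$$
\sqrt n\,[\hat H_{i,n}-H_i(\theta^c)]\Rightarrow\mathcal N\Big(0,\;w_\eta V+\frac{\sigma_i^2(\theta^c)}{1-\eta}\Big),\qquad w_\eta:=\frac2{1-\eta}+\frac{2\eta\ln\eta}{(1-\eta)^2}.
$$

*Proof.* Let $X_j:=\nabla H_i(\theta^c)^\top(D_j-\theta^c)$, with running means $\bar X_k$. Write $m_n$ times (1) as $U_n+R_n+Z_n$, where $U_n:=\sum_{k=a_n}^n\bar X_k$ and $Z_n:=\sum_{k=a_n}^nY_{ik}$.

Fix $\epsilon>0$. Differentiability and the strong law give $|R_n|\le C_\epsilon+\epsilon\sum_{k\le n}\|\hat\theta_k-\theta^c\|$ for all $n$, with $C_\epsilon$ finite almost surely. The last sum has mean at most $2\sqrt{n\operatorname{tr}\Sigma_G}$. Since $\epsilon$ is arbitrary, $R_n/\sqrt n\to0$ in probability.

Next, $U_n=\sum_jv_{nj}X_j$ with $0\le v_{nj}\le1+\ln n$. The coefficient vectors of $\bar X_k$ and $\bar X_l$ have inner product $1/\max(k,l)$, so

$$
\frac1n\sum_jv_{nj}^2=\frac1n\sum_{k=a_n}^n\frac{2(k-a_n)+1}{k}\longrightarrow2(1-\eta)+2\eta\ln\eta=(1-\eta)^2w_\eta.
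$$

The $X_j$ are i.i.d. and $\max_jv_{nj}=o(\sqrt n)$, so the Lindeberg–Feller theorem gives $U_n/\sqrt n\Rightarrow\mathcal N(0,(1-\eta)^2w_\eta V)$.

Finally, condition on a data sequence with $\hat\theta_k\to\theta^c$. The $Y_{ik}$ are then independent, their variances tend to $\sigma_i^2(\theta^c)$, and their squares are uniformly integrable once finitely many are dropped. The same theorem gives $Z_n/\sqrt n\Rightarrow\mathcal N(0,(1-\eta)\sigma_i^2(\theta^c))$ conditionally. This limit does not depend on the data, whereas $U_n$ is a function of the data. By bounded convergence of the conditional characteristic functions, the two terms converge jointly to independent limits. Multiplying by $n/m_n\to1/(1-\eta)$ completes the proof. ∎

### 3.2 The SE-IU Procedure

The procedure uses constants $\nu_j>0$, $\bar\sigma_i\ge0$ and $\bar L_i>0$. We record the radius $\rho$ on which they are valid.

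**Assumption 2 (radius $\rho$).** The $j$th coordinate of $D_1-\theta^c$ is $\nu_j$-sub-Gaussian for each $j$. Moreover, for every design $i$ and every $\theta\in\Theta$ with $\|\theta-\theta^c\|\le\rho$:

- (i) $h_i(\xi)-H_i(\theta)$ is $\bar\sigma_i$-sub-Gaussian under $P_\theta$;
- (ii) $|H_i(\theta)-H_i(\theta^c)|\le\bar L_i\|\theta-\theta^c\|$.

**Procedure: SE-IU (Wu and Zhou 2019a, with the radius made explicit)**

- **Input.** $\alpha,\eta\in(0,1)$ and a warm-up length $n_0\ge10$.
- **Step 1.** Let $u^*>0$ solve $F(u^*)=\alpha/6$, where
$$F(u):=\sum_{j=1}^d\sum_{n>n_0}\exp\Big(-\frac{nu^2}{2d\nu_j^2}\Big).$$
- **Step 2.** Take constants satisfying Assumption 2 for a radius $\rho\ge u^*$. Put $\bar\nu:=\max_j\nu_j$, $\kappa:=\sum_{n>n_0}n^{-2}$, $\beta:=\sum_{n>n_0}m_n^{-2}$, and
$$\ell_n:=\ln\frac{6K\kappa n^2}{\alpha},\qquad \ell_n':=\ln\frac{6dK\beta m_n^3}{\alpha},$$
$$x_n:=\sqrt{2\ell_n/m_n},\qquad y_n:=\bar\nu\sqrt{2d\ell'_n/a_n},\qquad c_{i,n}:=\bar\sigma_ix_n+\bar L_iy_n.$$
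- **Step 3.** Run $n_0$ stages and set $S=\{1,\dots,K\}$. At each stage $n>n_0$, simulate all $K$ designs and remove from $S$ every $i$ with
$$\hat H_{i,n}+c_{i,n}<\max_{j\ne i}(\hat H_{j,n}-c_{j,n}).$$
- **Output.** Stop at the first stage $\tau^*$ with $|S|\le1$, and select the survivor.

The original procedure takes $\rho=u^*$, and its quantities $t_{i,n}$ and $r_{i,n}$ are exactly $\bar\sigma_ix_n$ and $\bar L_iy_n$. It leaves the case $S=\emptyset$ unspecified, and we count that case as a false selection.

Call a stage $n>n_0$ *wide* if $2(c_{b,n}+c_{i,n})>\delta_{bi}$ for some $i\ne b$. The wide stages are deterministic, and there are finitely many because $c_{i,n}\to0$. Define

$$
T:=n_0+1+\#\{\text{wide stages}\},\qquad\mathcal K:=\frac{\eta(u^*)^2}{2d\bar\nu^2},\qquad g(z):=\sum_{n\ge1}ne^{-nz}=\frac{e^{-z}}{(1-e^{-z})^2}.
$$

**Theorem 2** Let Assumptions 1 and 2 hold.

- (i) If $\rho\ge u^*/\sqrt\eta$, then SE-IU selects $b$ with probability at least $1-\alpha$, and $\mathbb E[\tau^*]\le T+\alpha$.
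- (ii) If $\rho\ge u^*$, then $\mathbb E[\tau^*]\le T+\alpha+2dg(\mathcal K)$.

The only result we cite for the proof is Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches a level $z>0$ with probability at most $1/z$.

**Lemma 1** Let $S_k$ be the partial sums of independent $\sigma$-sub-Gaussian variables, where $\sigma>0$. For $x>0$ and $a\ge1$,
$$\mathbb P\{|S_k|\ge kx\text{ for some }k\ge a\}\le2e^{-ax^2/(2\sigma^2)}.$$

*Proof.* The process $\exp\{(xS_k-kx^2/2)/\sigma^2\}$ is a supermartingale starting at 1. It is at least $e^{ax^2/(2\sigma^2)}$ whenever $k\ge a$ and $S_k\ge kx$. Apply Ville's inequality, and repeat for $-S_k$. ∎

*Proof of Theorem 2.* Call a stage $n>n_0$ a *miss* if $|\hat H_{i,n}-H_i(\theta^c)|\ge c_{i,n}$ for some $i$. Let $N$ be the number of misses.

*Reduction to $\mathbb E[N]$.* Suppose that stage $n$ is not a miss. Then $b$ is not removed at that stage, since every interval contains its mean. Also, for $i\ne b$ with $2(c_{b,n}+c_{i,n})\le\delta_{bi}$,

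$$
\hat H_{i,n}+c_{i,n}<H_i(\theta^c)+2c_{i,n}\le H_b(\theta^c)-2c_{b,n}<\hat H_{b,n}-c_{b,n}.\tag{2}
$$

Thus $i$ does not survive the stage, whether or not $b$ is still in $S$. It follows that every stage strictly between $n_0$ and $\tau^*$ is wide or a miss. Hence

$$
\tau^*\le T+N,\qquad 1-\mathrm{PCS}\le\mathbb P\{N\ge1\}\le\mathbb E[N].\tag{3}
$$

*Bound on $\mathbb E[N]$.* Fix $n>n_0$, and let $B_n$ be the event that $\|\hat\theta_k-\theta^c\|\ge\min(y_n,\rho)$ for some $k\ge a_n$. A vector of norm at least $u$ has a coordinate of size at least $u/\sqrt d$, so Lemma 1 gives

$$
\mathbb P(B_n)\le2de^{-\ell_n'}+2\sum_{j}e^{-a_n\rho^2/(2d\nu_j^2)}.
$$

Condition on a data sequence outside $B_n$. For each design $i$, the IU term in (1) has absolute value less than $\bar L_iy_n$. By Lemma 1, the SU term exceeds $\bar\sigma_ix_n$ in absolute value with probability at most $2e^{-\ell_n}$; it vanishes if $\bar\sigma_i=0$. Adding $2Ke^{-\ell_n}$ to the bound on $\mathbb P(B_n)$ yields

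$$
\mathbb P\{n\text{ is a miss}\}\le\frac{\alpha}{3\kappa n^2}+\frac{\alpha}{3\beta m_n^2}+2\sum_{j}e^{-a_n\rho^2/(2d\nu_j^2)}.\tag{4}
$$

Summing over $n>n_0$ and using $a_n>\eta n$, we obtain

$$
\mathbb E[N]\le\tfrac23\alpha+2F(\sqrt\eta\,\rho).\tag{5}
$$

This is at most $\alpha$ if $\rho\ge u^*/\sqrt\eta$, and at most $\alpha+2dg(\mathcal K)$ if $\rho\ge u^*$. Both parts now follow from (3). ∎

### 3.3 The Running Time Bound in Its Original Form

Let $\tau_i^*:=\inf\{n>n_0:2(c_{b,n}+c_{i,n})\le\delta_{bi}\}$ and $\bar\tau:=\max_{i\ne b}\tau_i^*$. The bound stated by Wu and Zhou (2019a) is

$$
\mathbb E[\tau^*]\le2\sum_{i\ne b}\tau_i^*+4(K-1)\big(\alpha+2dg(\mathcal K)\big).\tag{6}
$$

If the inequality defining each $\tau_i^*$ persists at all later stages, then $T=\bar\tau$. In that case Theorem 2(ii) already improves on (6), with a maximum in place of twice a sum and without the factor $4(K-1)$.

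Because $a_n$ and $m_n$ are rounded, the widths can increase temporarily. This subsection deals only with that possibility, and needs no new concentration estimate.

**Corollary 1** Let Assumptions 1 and 2 hold with $\rho\ge u^*$. If $(1-\eta)\tau_i^*>5$ for all $i\ne b$, then (6) holds. In particular, (6) holds whenever $n_0\ge5/(1-\eta)$, and hence for every $\eta\le1/2$.

*Proof.* We first show that, if $\tau>n_0$ and $(1-\eta)\tau>5$, then

$$
x_n\le x_\tau\quad\text{and}\quad y_n\le y_\tau\qquad\text{for all }n\ge\max(2\tau,\eta^{-2}).\tag{7}
$$

Put $s:=n/\tau\ge2$. From $m_k=\lceil(1-\eta)k\rceil$ we get $m_\tau\ge6$ and $5s/6\le m_n/m_\tau\le1.1s$. We also have $\kappa\ge1/\tau$ and $\beta\ge\sum_{k\ge0}(m_\tau+k)^{-2}\ge1/m_\tau$. Thus $\ell_\tau\ge\ln(12\tau)>4$ and $\ell'_\tau\ge\ln(12m_\tau^2)>6$. Since $1+\frac12\ln z\le\sqrt z$,

$$
\frac{\ell_n}{\ell_\tau}=1+\frac{2\ln s}{\ell_\tau}\le\sqrt s\le\frac{m_n}{m_\tau},\qquad
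\frac{\ell_n'}{\ell_\tau'}=1+\frac{3\ln(m_n/m_\tau)}{\ell'_\tau}\le\sqrt{1.1s}.
$$

It remains to check that $(a_n/a_\tau)^2\ge1.1s$. If $\eta\tau\ge3$, then $a_\tau\le4\eta\tau/3$, so $(a_n/a_\tau)^2\ge9s^2/16\ge9s/8$. Otherwise $a_\tau\le3$, so $(a_n/a_\tau)^2\ge\eta^2n^2/9\ge n/9\ge11s/9$. This proves (7).

Applying (7) to each $\tau_i^*$ gives $T\le2\bar\tau+\eta^{-2}$. If none of the stages $\tau_i^*$ is a miss, then $\tau^*\le\bar\tau$ by (2). Together with (3), this yields

$$
\mathbb E[\tau^*]\le2\bar\tau+\mathbb E[N]+\eta^{-2}\sum_{i\ne b}\mathbb P\{\tau_i^*\text{ is a miss}\}.
$$

Put $q:=\mathcal K/\eta$, so that $\alpha=6F(u^*)\le6dg(q)$. By (4), each probability in the sum is at most $\frac23\alpha+2de^{-q}\le6dg(q)$. Since $g(z)=(2\sinh(z/2))^{-2}$ and $\sinh(\eta z)\le\eta\sinh z$ for $z\ge0$, we have $g(q)\le\eta^2g(\mathcal K)$. Using (5),

$$
\mathbb E[\tau^*]\le2\bar\tau+\alpha+(6K-4)\,d\,g(\mathcal K),
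$$

which implies (6) because $K\ge2$. ∎

## 4 COUNTEREXAMPLES

All the examples have $K=2$, $\Theta=\mathbb R$ and $\theta^c=0$. Under $P_\theta$, the input is a pair $\xi=(X,Y)$ of independent variables with $X\sim\mathcal N(\theta,1)$. The $D_k$ are observations of $X$, so $d=\nu_1=1$. We take $h_1\equiv\delta>0$ and $h_2(\xi)=Y$, where $Y$ has mean zero under $P_0$. Thus $b=1$ and $\bar\sigma_1=0$. Unless stated otherwise, $\delta=\bar L_1=\bar L_2=1$. Examples 1–3 satisfy the assumptions of Wu and Zhou (2019a) as printed.

**Example 1 (radius).** Let $Y\sim\mathcal N(M\max(|\theta|-\rho,0),1)$. Assumption 2 holds at radius $\rho$ with $\bar\sigma_2=1$, and the widths do not depend on $M$. Put $a:=a_{n_0+1}$. On the event $|\hat\theta_a|>\rho$, we have $\hat H_{2,n_0+1}\to\infty$ as $M\to\infty$ with the noise held fixed, so design 1 is removed. Hence

$$
\liminf_{M\to\infty}\,(1-\mathrm{PCS})\ge p:=\mathbb P\{|\mathcal N(0,1)|>\rho\sqrt a\}.
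$$

Take the original radius $\rho=u^*$, with $\alpha=0.05$, $\eta=0.2$ and $n_0=10$. Then $a=3$ and $u^*<1.02$, so $p>0.07>\alpha$. The failure occurs because Step 1 controls $\hat\theta_k$ only for $k>n_0$, while the early windows reach back into the warm-up.

More generally, let $\rho=\lambda u^*$ with $1\le\lambda<\eta^{-1/2}$, and fix $n_0$ so large that $\lambda^2a<n_0+1$. As $\alpha\to0$, we have $u^*\to\infty$ and

$$
\ln\alpha\sim-(n_0+1)(u^*)^2/2,\qquad\ln p\sim-\lambda^2a(u^*)^2/2.
$$

So $p>\alpha$ for small $\alpha$. The factor $\eta^{-1/2}$ in Theorem 2(i) therefore cannot be replaced by a smaller factor depending only on $\eta$.

**Example 2 (scale of the outputs).** Put $m:=m_{n_0+1}$, $\ell:=\ell_{n_0+1}$ and $p:=1/(8m\ell)$. For every $\theta$, let $Y$ equal $M$ or $-M$ with probability $p/2$ each, and 0 otherwise. If $\bar\sigma_2$ is taken to be the standard deviation $M\sqrt p$, then $\bar\sigma_2x_{n_0+1}=M/(2m)$.

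With probability $\frac12mp(1-p)^{m-1}\ge1/(32\ell)$, the first window contains one value $M$ and otherwise only zeros. Then $\hat H_{2,n_0+1}=M/m$, and design 1 is removed if $M$ is large. Since $\ell=O(\ln(1/\alpha))$, this probability exceeds $\alpha$ for small $\alpha$, whatever the radius.

**Example 3 (rounding).** Let $Y\sim\mathcal N(0,1)$ for every $\theta$, with $\bar\sigma_2=1$. Fix $\alpha$ and $n_0$, set $\delta:=2\sqrt{2\ell_{n_0+1}}+2$, and let $\eta\to1$. For $n_0<n\le1/(1-\eta)$, we have $m_n=1$ and $x_n=\sqrt{2\ell_n}$. The means do not depend on $\theta$, so we may take $\bar L_1=\bar L_2=1/(2y_{n_0+1})$. Then $\tau_2^*=n_0+1$, and the right side of (6) stays bounded.

At such a stage $n$, nothing is removed if $|Y_{2n}-\delta|\le\sqrt{2\ell_n}$, where $Y_{2n}$ is the stage-$n$ noise of design 2. These events are independent and have positive probabilities. Their complements have probabilities $n^{-2+o(1)}$, which are summable. So they all occur with some probability $p_0>0$ that does not depend on $\eta$. Hence $\mathbb E[\tau^*]\ge p_0/(1-\eta)\to\infty$, and (6) fails.

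**Example 4 (regularity in Theorem 1).** Let $Y=0$ under $P_0$, and $Y\sim\mathcal N(0,1)$ under every other $P_\theta$. Then $H_2\equiv0$ and $\sigma_2(\theta^c)=0$, so the formula in Theorem 1 gives variance zero. Almost surely no $\hat\theta_k$ equals zero, so the actual limiting variance is $1/(1-\eta)$.

## 5 CONCLUSION AND FUTURE DIRECTIONS

With the corrections above, both guarantees for SE-IU follow from the single first-moment bound (5). The radius factor $\eta^{-1/2}$ is sharp, while the constant 5 in Corollary 1 has not been optimized.

The reduction (3) uses no distributional assumption, so any summable replacement for (4) would give corresponding guarantees for heavier-tailed data. The running time argument does rely on eliminated designs continuing to be simulated. Comparable bounds for a version that stops simulating them would be a useful next step.

## REFERENCES

- Degenne, R., W. M. Koolen, and P. Ménard. 2019. "Non-Asymptotic Pure Exploration by Solving Games". arXiv:1906.10431.
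- Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.
- Garivier, A., and E. Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence". arXiv:1602.04589.
- Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon. 2020. "Time-uniform Chernoff Bounds via Nonnegative Supermartingales". *Probability Surveys* 17:257–317.
- Li, Z., Y. Wan, and L. J. Hong. 2025. "Sequential Additivity in Distributionally Robust Ranking and Selection". arXiv:2509.06147.
- Ville, J. 1939. *Étude Critique de la Notion de Collectif*. Paris: Gauthier-Villars.
- Wu, D., Y. Wang, and E. Zhou. 2024. "Data-Driven Ranking and Selection Under Input Uncertainty". *Operations Research*. doi:10.1287/opre.2022.2375.
- Wu, D., and E. Zhou. 2019a. "Fixed Confidence Ranking and Selection under Input Uncertainty". In *Proceedings of the 2019 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.
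- Wu, D., and E. Zhou. 2019b. "Ranking and Selection under Input Uncertainty: Fixed Confidence and Fixed Budget". arXiv:1708.08526, version of March 2019.
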